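# A SHORT PROOF OF THE EQUIVALENCE OF TWO STRONG DUALS FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible semidefinite program with finite value has two well-known strong duals. One uses the minimal face of the semidefinite cone. The other, due to Ramana, is built from the data in finitely many levels. Ramana, Tunçel, and Wolkowicz showed that the two have the same multipliers.

We give a short proof of this equivalence, and of strong duality for both duals, from a single separation of a point from a closed cone. Neither Slater's duality theorem nor a normal form of the data is used. For a feasible program with $m$ variables, matrices of order $n$, and feasible set $F$, the multipliers agree after $\min\{m+1-\dim F,\,n\}$ levels. When the value is finite, strong duality holds one level earlier. This gives the published equivalence, which has $m$ levels, whenever $F$ has more than one point or $m\ge n$. In the remaining case the published statement can fail, and $m+1$ levels may be needed.

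**Key words.** semidefinite programming, strong duality, extended Lagrange–Slater dual, minimal cone

**AMS subject classifications.** 90C22, 90C46

## 1. Introduction.

### 1.1. The semidefinite program.

Given $b,Q_1,\dots,Q_m$ in the space $\mathcal S_n$ of real symmetric $n\times n$ matrices, and $c\in\mathbb R^m$, put $Ax=\sum_i x_iQ_i$ and consider

$$
\text{(P)}\qquad p^*=\sup\{c^tx:\ Ax\preceq b,\ x\in\mathbb R^m\}.
$$

Here $X\preceq Y$ means that $Y-X$ lies in the cone $\mathcal P$ of positive semidefinite matrices. *The feasible set $F$ is assumed nonempty throughout.* The dimension of its affine hull is $\dim F$. The matrices $b-Ax$ with $x\in F$ are the *slacks*, and the *minimal cone* $\mathcal P^f$ is the smallest face of $\mathcal P$ containing them.

Square matrices carry the inner product $\langle X,Y\rangle=\operatorname{trace}X^tY$ and its norm, and $(A^*Y)_i=\langle Q_i,Y\rangle$. We write $W^s=(W+W^t)/2$ and apply this notation elementwise to sets. For $K\subset\mathcal S_n$, the orthogonal complement $K^\perp$ and the polar cone $K^+=\{Y:\langle Y,Z\rangle\ge0\ \forall Z\in K\}$ are taken in $\mathcal S_n$. Finally, $K^c=\mathcal P\cap K^\perp$, and $\mathcal F(C)$ is the smallest face of $\mathcal P$ containing $C$.

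### 1.2. Background.

#### 1.2.1. Two strong duals.

A dual of (P) is *strong* if it has optimal value $p^*$ and attains it whenever $p^*$ is finite. Borwein and Wolkowicz [2] obtained a strong dual, (DRP), by taking multipliers in $(\mathcal P^f)^+$. Ramana [11] obtained another, (ELSD), whose multipliers form a cone $\mathcal P+\mathcal W_m^s$ described by $m$ levels of semidefinite constraints. The main result of Ramana, Tunçel, and Wolkowicz [12, Theorem 4.1] identifies $\mathcal W_m^s$ with $(\mathcal P^f)^\perp$, and hence the two duals with each other. Their proof follows the facial reduction algorithm of [2] and matches each of its steps with a level of (ELSD).

#### 1.2.2. Later proofs.

Other derivations and extensions are in [5, 7, 8], and a related dual based on sums of squares is in [4]. The simplest treatments we know are those of Lourenço and Pataki [6] and of Pataki [9], which use $n$ and $n-1$ levels, respectively. Both have four parts:

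1. produce a sequence of reducing certificates by repeated use of a theorem of the alternative;
2. bring the certificates to block form, and check that the extended dual is invariant under the transformations used;
3. apply Slater's duality theorem to the reduced program;
4. convert the certificates and the reduced multiplier into a solution of the extended dual.

We argue in the opposite direction. Strong duality for the extended dual is proved first, by one compactness argument and one separation. The minimal cone is then identified by applying that result to *one particular objective function*. None of the four parts is needed.

Several ingredients are old. The nesting of the sets $\mathcal W_k$ and their annihilation of the slacks are due to Ramana [11]. As we recall it, his longer original proof also shows that these sets are subspaces, and combines a dimension count with a closedness argument. That plan should be credited to him. Lemma 2.1 is a form of [12, Lemma 2.1], proved here by the standard passage from hereditary cones to one-sided ideals in operator algebras [3]. The compactness step parallels the proof that sums of squares of bounded degree form a closed cone modulo a real radical ideal [10]. The bound $n-1$ appears in [9]. Our contribution is the short route through these ideas, in particular the deduction of the equivalence from strong duality, together with the correction to the number of levels in [12].

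### 1.3. Outline.

Section 2 collects the linear algebra. Section 3 states the duals and proves strong duality for the extended one. The main result, Theorem 4.1, follows in section 4. Section 5 gives examples that attain its level counts and show that [12, Theorem 4.1] needs a correction when $F$ is a single point.

The only theorem of convex analysis that we use is the following [13, Theorem 14.1]: *if a point $v$ lies outside a nonempty closed convex cone $D\subset\mathbb R^r$, then some linear functional is nonnegative on $D$ and negative at $v$.*

## 2. Geometry of the cone.

Recall that $\mathcal P^+=\mathcal P$. For $Z\succeq0$ we have $\langle Z,WW^t\rangle=\|Z^{1/2}W\|^2$, which vanishes exactly when $ZW=0$.

By a *projection* we mean an orthogonal projection matrix $E$ of order $n$. Put $\bar E=I-E$ and

$$
\mathcal K(E)=\{Z\succeq0: ZE=0\}=\bar E\mathcal P\bar E,\qquad
\mathcal J(E)=\{EH:H\in\mathbb R^{n\times n}\}.
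$$

These two sets are orthogonal, and every $Y\in\mathcal S_n$ splits as

$$
Y=\bar EY\bar E+\big(EY(I+\bar E)\big)^s .
$$

The second term lies in $\mathcal J(E)^s$. The first is zero exactly when $Y\in\mathcal K(E)^\perp$, and is positive semidefinite exactly when $Y\in\mathcal K(E)^+$. Hence

$$
\begin{gathered}
\mathcal K(E)^\perp=\mathcal J(E)^s,\qquad \mathcal K(E)^c=\mathcal K(\bar E),\\
\mathcal K(E)^+=\mathcal K(E)+\mathcal J(E)^s=\mathcal P+\mathcal J(E)^s .
\end{gathered}
\tag{2.1}
$$

To state results in terms of faces, we use their classical description [1]. If $\emptyset\ne C\subset\mathcal P$ and $N$ is the projection onto the common null space of the members of $C$, then

$$
\mathcal F(C)=\mathcal K(N).\tag{2.2}
$$

Indeed, $\mathcal K(N)=\mathcal P\cap\{N\}^\perp$ is a face containing $C$. Some finite sum $X$ of members of $C$ has the range of $N$ as its null space. Each $Z\in\mathcal K(N)$ then satisfies $Z\preceq\lambda X$ for large $\lambda$, so it lies in every face containing $C$.

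**LEMMA 2.1.** *For every nonempty convex cone $C\subset\mathcal P$ there is a projection $E$ such that*

$$
\{W\in\mathbb R^{n\times n}: WW^t\preceq U\text{ for some }U\in C\}=\mathcal J(E).
$$

*Moreover, $\mathcal P\cap C^\perp=\mathcal K(E)$ and $\mathcal F(C)=\mathcal K(\bar E)$.*

*Proof.* Call the set on the left $J$. The inequalities

$$
(V+W)(V+W)^t\preceq2VV^t+2WW^t,\qquad (WH)(WH)^t\preceq\|H\|^2\,WW^t
$$

show that $J$ is closed under addition and under right multiplication by any square matrix. Right multiplication can scale a column, move it to any position, and erase the others. So $J$ consists of all matrices whose columns lie in a certain subspace. Let $E$ be the projection onto that subspace.

If $U\in C$, then $U^{1/2}\in J$, so $U=EU$. Thus $\mathcal K(E)\subset C^\perp$. Conversely, $E\in J$, so $EE^t\preceq U$ for some $U\in C$. Any $Z\in\mathcal P\cap C^\perp$ then has $\langle Z,EE^t\rangle\le\langle Z,U\rangle=0$, whence $ZE=0$.

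Taking $Z=vv^t$ in the equality $\mathcal P\cap C^\perp=\mathcal K(E)$ shows that the common null space of $C$ is the null space of $E$. Now (2.2) gives the last assertion. $\square$

## 3. The two duals.

### 3.1. The regularized and extended duals.

The regularized dual is

$$
\text{(DRP)}\qquad \min\{\langle b,Y\rangle:\ A^*Y=c,\ Y\in(\mathcal P^f)^+\}.
$$

To state the extended dual, collect the data in the linear map

$$
B:\mathbb R^{n\times n}\to\mathbb R\times\mathbb R^m,\qquad BY=(\langle b,Y\rangle,\,A^*Y).
$$

Then $BY=BY^s$, and for $\tau\in\mathbb R$ and $y\in\mathbb R^m$,

$$
\langle(\tau,-y),BY\rangle=\langle\tau b-Ay,\,Y\rangle.\tag{3.1}
$$

Starting from $\mathcal W_0=\{0\}$, define

$$
\begin{aligned}
\mathcal U_{k+1}&=\{U\succeq0:\ B(U+W)=0\text{ for some }W\in\mathcal W_k\},\\
\mathcal W_{k+1}&=\{W:\ WW^t\preceq U\text{ for some }U\in\mathcal U_{k+1}\}.
\end{aligned}
$$

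These are the sets of [12, (3.3)], written recursively. They do not depend on $c$. The extended dual with $k$ levels is

$$
(\mathrm{ELSD}_k)\qquad\min\{\langle b,U+W\rangle:\ A^*(U+W)=c,\ U\succeq0,\ W\in\mathcal W_k\}.
$$

Ramana's dual (ELSD) is the case $k=m$.

### 3.2. Strong duality.

Put

$$
L_k=B(\mathcal W_k),\qquad d=\min\{m-\dim F,\ n-1\}.
$$

**LEMMA 3.1.** *The sets $\mathcal U_k$, $\mathcal W_k$, and $L_k$ increase with $k$, and the following hold.*

1. *For each $k\ge0$, $\mathcal W_k=\mathcal J(E_k)$ for a projection $E_k$, and $ZE_k=0$ whenever $Z=\tau b-Ay\succeq0$.*
2. *$L_k=L_{k+1}$ for all $k\ge d$.*

*Proof.* The recursion preserves inclusions and $\mathcal W_0\subset\mathcal W_1$, so the sets increase.

Part 1 holds for $k=0$ with $E_0=0$. If it holds for $k$, then $L_k$ is a subspace, and

$$
\mathcal U_{k+1}=\{U\succeq0:BU\in L_k\}\tag{3.2}
$$

is a convex cone. Lemma 2.1 supplies $E_{k+1}$, with

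$$
\mathcal P\cap\mathcal U_{k+1}^\perp=\mathcal K(E_{k+1}).\tag{3.3}
$$

Let $Z=\tau b-Ay\succeq0$. By (3.1), the equation $ZE_k=0$ is equivalent to $(\tau,-y)\perp L_k$. It therefore gives $Z\perp\mathcal U_{k+1}$, and so $ZE_{k+1}=0$.

For part 2, note from (3.2) that $L_k$ determines $L_{k+1}$. Thus these subspaces grow strictly until two consecutive ones agree, and are constant afterwards. By part 1 they are all orthogonal to the vectors $(1,-x)$, $x\in F$, which span a space of dimension $1+\dim F$. Hence $\dim L_k\le m-\dim F$, and growth has stopped by $k=m-\dim F$.

Suppose that it has not stopped by $k=n-1$. Then $\mathcal W_0,\dots,\mathcal W_{n-1}$ are distinct, so $\operatorname{rank}E_{n-1}\ge n-1$. For any $(\tau,-y)\perp L_{n-1}$, the matrix $Z=\tau b-Ay$ satisfies $ZE_{n-1}=0$ and thus has rank at most one. One of $\pm Z$ is then positive semidefinite, and part 1 gives $(\tau,-y)\perp L_n$. So $L_n=L_{n-1}$, a contradiction. $\square$

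**THEOREM 3.1.** *If $p^*$ is finite and $k\ge d$, then $(\mathrm{ELSD}_k)$ has optimal value $p^*$ and attains it. In particular, this holds for $k=m$.*

*Proof.* If $x\in F$ and $(U,W)$ is dual feasible, then $(b-Ax)W=0$ by Lemma 3.1. Thus

$$
\langle b,U+W\rangle-c^tx=\langle b-Ax,U\rangle\ge0 .
$$

It remains to show that $(p^*,c)$ belongs to the convex cone $D=B(\mathcal P)+L_k$.

We first show that $D$ is closed. Let $K=\mathcal K(E_{k+1})$. Since $L_k=L_{k+1}=B(\mathcal J(E_{k+1}))$, the last equality in (2.1) gives $D=B(K)+L_k$. If $Z\in K$ and $BZ\in L_k$, then $Z$ lies in $\mathcal U_{k+1}$ by (3.2) and in $\mathcal U_{k+1}^\perp$ by (3.3), so $Z=0$. By compactness of the unit sphere of $K$, there is $\varepsilon>0$ with

$$
\operatorname{dist}(BZ,L_k)\ge\varepsilon\|Z\|\qquad\text{for all }Z\in K.
$$

Hence, if $BZ_j+\ell_j$ converges, with $Z_j\in K$ and $\ell_j\in L_k$, then $(Z_j)$ is bounded. Along a subsequence both $Z_j$ and $\ell_j$ converge, so the limit is in $D$.

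Now suppose that $(p^*,c)\notin D$. Separation gives $(\tau,-y)$ that is nonnegative on $D$ and has $\tau p^*<c^ty$. Since $D\supset B(\mathcal P)$, equation (3.1) shows that $\tau b-Ay\succeq0$. Fix $\sigma>|\tau|$. For every $x\in F$ the point $(y+\sigma x)/(\tau+\sigma)$ is feasible, so

$$
c^ty+\sigma c^tx\le(\tau+\sigma)p^*.
$$

Taking the supremum over $x\in F$ gives $c^ty\le\tau p^*$, a contradiction. $\square$

## 4. Equivalence of the duals.

As in [12], let $\mathcal P_k=\mathcal F(\mathcal U_k)^c$ for $k\ge1$.

**THEOREM 4.1.** *Let* (P) *be feasible, and let $d=\min\{m-\dim F,\,n-1\}$.*

1. *For every $k\ge1$ we have $\mathcal U_k\subset\mathcal U_{k+1}$, $\mathcal W_k^s\subset\mathcal W_{k+1}^s$, and*
$$
\mathcal F(\mathcal U_k)=\mathcal P_k^c,\qquad\mathcal W_k^s=\mathcal P_k^\perp,\qquad\mathcal P+\mathcal W_k^s=\mathcal P_k^+ .
$$
2. *For every $k\ge d+1$ we have $\mathcal P_k=\mathcal P^f$ and*
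$$
\mathcal U_k=(\mathcal P^f)^c,\qquad\mathcal W_k^s=(\mathcal P^f)^\perp,\qquad\mathcal P+\mathcal W_k^s=(\mathcal P^f)^+ .
$$
*Thus the substitution $Y=U+W^s$ turns $(\mathrm{ELSD}_k)$ into* (DRP).
3. *For every $k\ge d$ we have $B(\mathcal P+\mathcal W_k^s)=B((\mathcal P^f)^+)$. If $p^*$ is finite, then $(\mathrm{ELSD}_k)$ and* (DRP) *both have optimal value $p^*$ and attain it.*

*Proof.* Lemma 2.1 gives $\mathcal F(\mathcal U_k)=\mathcal K(\bar E_k)$, so $\mathcal P_k=\mathcal K(E_k)$. Part 1 is now (2.1), together with the nesting in Lemma 3.1.

For part 2, let $N$ be the projection onto the common null space of the slacks. Then $\mathcal P^f=\mathcal K(N)$ by (2.2), and $\mathcal W_k\subset\mathcal J(N)$ by Lemma 3.1.

Since $\langle b-Ax,N\rangle=0$ on $F$, the objective with coefficient vector $-A^*N$ has the constant value $-\langle b,N\rangle$ on $F$. Apply Theorem 3.1 to this objective, with $k-1$ levels. It gives $U\succeq0$ and $W\in\mathcal W_{k-1}$ such that $B(U+W)=-BN$, that is,

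$$
B(N+U+W)=0.
$$

So $N+U\in\mathcal U_k$. As $NN^t=N\preceq N+U$, we get $N\in\mathcal W_k$. Therefore $E_k=N$ and $\mathcal P_k=\mathcal P^f$.

Part 1 now yields everything in part 2 except the inclusion $(\mathcal P^f)^c\subset\mathcal U_k$. If $Y\in(\mathcal P^f)^c$, then $Y\succeq0$ and $Y\in\mathcal W_k^s$. Hence $BY\in L_k=L_{k-1}$, and $Y\in\mathcal U_k$ by (3.2).

Finally, $B(\mathcal P+\mathcal W_k^s)=B(\mathcal P)+L_k$ is the same set for all $k\ge d$. So part 3 follows from part 2 and Theorem 3.1. $\square$

The next statement is the conclusion of [12, Theorem 4.1], with its original indices.

**COROLLARY 4.1.** *Let* (P) *be feasible, and suppose that $F$ has more than one point or that $m\ge n$. Then there is $k\le\min\{m,n\}$ such that $\mathcal F(\mathcal U_k)=\mathcal P_k^c$, $\mathcal W_k^s=\mathcal P_k^\perp$, and*

$$
\begin{aligned}
\mathcal U_1\subset\dots\subset\mathcal U_k&=\dots=\mathcal U_m=(\mathcal P^f)^c,\\
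\mathcal W_1^s\subset\dots\subset\mathcal W_k^s&=\dots=\mathcal W_m^s=(\mathcal P^f)^\perp .
\end{aligned}
$$

*For an arbitrary feasible* (P), *the same conclusion holds with $m+1$ in place of $m$.*

*Proof.* Take $k=d+1=\min\{m+1-\dim F,\,n\}$. $\square$

## 5. The number of levels.

The hypothesis in the first half of Corollary 4.1 does not appear in [12], but it cannot be dropped. The following family shows this for every $m\ge1$. It also shows that neither of the thresholds $d+1$ and $d$ in Theorem 4.1 can be lowered by one in general. It is a variant of the known examples that need many facial reduction steps; see [14] and [8, Example 2].

*Example 5.1.* Let $n=m+2$, let $e_1,\dots,e_n$ be the unit vectors, and set

$$
b=e_1e_1^t,\qquad Q_i=e_{i+1}e_{i+1}^t+e_ie_{i+2}^t+e_{i+2}e_i^t,\qquad c=(-1,0,\dots,0)^t .
$$

A zero diagonal entry of a positive semidefinite matrix forces its row to vanish. The last diagonal entry of every slack is zero, which forces $x_m=0$, then $x_{m-1}=0$, and so on. Hence

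$$
F=\{0\},\qquad p^*=0,\qquad d=m,\qquad\mathcal P^f=\{\lambda b:\lambda\ge0\}.
$$

We claim that, for $0\le k\le m$, the first $n-k$ rows of every $W\in\mathcal W_k$ vanish. This is clear for $k=0$. Assume it for some $k<m$, put $r=n-k$, and let $B(U+W)=0$ with $U\succeq0$ and $W\in\mathcal W_k$. The equations belonging to $b,Q_1,\dots,Q_{r-2}$ involve only the leading $r\times r$ block, where $W$ is zero. They read

$$
U_{11}=0,\qquad U_{i+1,i+1}+2U_{i,i+2}=0\quad(1\le i\le r-2).
$$

So the first $r-1$ rows of $U$ vanish, one after another. The same rows vanish in any $V$ with $VV^t\preceq U$, which proves the claim.

Consequently, every $Y\in\mathcal P+\mathcal W_k^s$ has a positive semidefinite leading block of order $n-k$.

For $k=m$ this block has order 2. The matrix $-e_2e_2^t$ therefore lies outside $\mathcal P+\mathcal W_m^s$, although it belongs to $(\mathcal P^f)^\perp$ and is optimal for (DRP). Thus

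$$
\mathcal W_m^s\ne(\mathcal P^f)^\perp\qquad\text{and}\qquad\mathcal P+\mathcal W_m^s\ne(\mathcal P^f)^+ .
$$

For $k=m-1$ the block has order 3. A dual solution of value $0$ would have $Y_{11}=0$, hence $Y_{13}=0$, and the first dual constraint would give $Y_{22}=-1$. This is impossible, so $(\mathrm{ELSD}_{m-1})$ is not a strong dual.

## 6. Conclusion.

For a feasible program, the subspaces $L_k$ stop growing after at most $d$ levels. At that point the cone $B(\mathcal P)+L_k$ is closed, and one separation gives strong duality for every objective bounded above on $F$. The objective $-A^*N$ then recovers the minimal cone at the next level.

This delay of one level accounts for the exception in section 5. Ramana's dual with $m$ levels is always strong when (P) is feasible with finite value. It can omit multipliers of (DRP) only when $F$ is a single point and $m<n$, and one more level supplies them all.

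## REFERENCES

[1] G. P. Barker and D. Carlson, *Cones of diagonally dominant matrices*, Pacific J. Math., 57 (1975), pp. 15–32.

[2] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83 (1981), pp. 495–530.

[3] E. G. Effros, *Order ideals in a $C^*$-algebra and its dual*, Duke Math. J., 30 (1963), pp. 391–411.

[4] I. Klep and M. Schweighofer, *An exact duality theory for semidefinite programming based on sums of squares*, Math. Oper. Res., 38 (2013), pp. 569–590.

[5] M. Liu and G. Pataki, *Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming*, arXiv:1507.00290, 2015.

[6] B. F. Lourenço and G. Pataki, *A simplified treatment of Ramana's exact dual for semidefinite programming*, arXiv:2205.13596, 2022.

[7] Z.-Q. Luo, J. F. Sturm, and S. Zhang, *Duality Results for Conic Convex Programming*, Technical report, Econometric Institute, Erasmus University Rotterdam, 1997.

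[8] G. Pataki, *Strong duality in conic linear programming: Facial reduction and extended duals*, arXiv:1301.7717, 2013.

[9] G. Pataki, *A combinatorial approach to Ramana's exact dual for semidefinite programming*, arXiv:2510.07271, 2025.

[10] V. Powers and C. Scheiderer, *The moment problem for non-compact semialgebraic sets*, Adv. Geom., 1 (2001), pp. 71–88.

[11] M. V. Ramana, *An exact duality theory for semidefinite programming and its complexity implications*, Math. Programming, 77 (1997), pp. 129–162.

[12] M. V. Ramana, L. Tunçel, and H. Wolkowicz, *Strong duality for semidefinite programming*, SIAM J. Optim., 7 (1997), pp. 641–662.

[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[14] L. Tunçel, *Polyhedral and Semidefinite Programming Methods in Combinatorial Optimization*, Fields Institute Monographs 27, AMS, Providence, RI, 2010.
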